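\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Mu}{M_2^{\rm upp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Quiet planting of unsatisfiability witnesses in sparse $3$-satisfiability formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A random $3$-satisfiability formula with $N$ variables is unsatisfiable above a constant clause density $\alpha$. However, the short witnesses of Feige, Kim and Ofek, which are packings of unsatisfiable XORSAT subformulas, appear only when $\alpha$ is of order $N^{2/5}$. We ask how far this density can be lowered if the formula only has to look random to low-degree tests, and prove that the answer is $\alpha=\exp[\Theta(\sqrt{\ln N})]$. For every $0<\delta<1/2$ and $\exp(c_\delta\sqrt{\ln N})\le\alpha\le\sqrt N$ we construct an ensemble whose formulas carry such a witness with high probability, although every test of degree at most $\alpha^\delta$ has vanishing advantage in telling them from random formulas. For $1\le\alpha\le\exp(0.8\sqrt{\ln N})$, counting short cycles separates random formulas from all formulas with such a witness, however its subformulas are weighted. The degree exponent $1/2$ is optimal when $\alpha=o(N^{2/5})$. We do not prove indistinguishability by arbitrary polynomial-time algorithms.
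\end{abstract}

\maketitle

\section{Introduction}

The two possible answers to the satisfiability (SAT) problem are not equally easy to justify. A satisfiable formula has a solution that anyone can check, whereas an unsatisfiable (UNSAT) formula need not have any short witness. The random $3$-SAT ensemble, with $N$ variables and $M=\alpha N$ independent clauses, shows this asymmetry clearly. Its UNSAT phase begins near the clause density $\alpha=4.267$ \cite{MPZ}, but efficient refutation is conjectured to be impossible at every constant density \cite{Feige}.

Spectral algorithms refute random formulas once $\alpha$ is of order $N^{1/2}$ \cite{FO}. Feige, Kim and Ofek (FKO) showed that witnesses of polynomial size exist already when $\alpha$ is a large multiple of $N^{2/5}$ \cite{FKO}. An FKO witness is a large collection of subformulas, each unsatisfiable when read as an exclusive-or (XORSAT) formula. These witnesses have since been translated into $\mathrm{TC}^0$-Frege proofs \cite{MT} and extended to smoothed formulas \cite{GKM}. To our knowledge the exponent $2/5$ has not been lowered.

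Wu, Zhou, Alava, Aurell and Orponen \cite{Wu} found by a mean-field calculation that the energy inequality behind the FKO witness holds for all $\alpha>19$. The witnesses they could actually construct required $\alpha\approx8N^{0.59}$. They asked for checkable lower bounds on the XORSAT energy that grow in proportion to $\alpha$, and suggested re-weighting the subformulas as a step in this direction. Their work raises a basic question. How sparse can a formula be if it carries a checkable FKO witness and still has the statistics of a random formula?

Hiding a \emph{solution} in a random-looking instance is known as quiet planting \cite{Barthel,KZ,BBKMW,Ahmadi}. Here we hide a \emph{refutation}. We measure quietness by tests of low degree \cite{Hopkins,KWB}, a class that includes counts of small subformulas and traces of powers of matrices built locally from the formula.

The closest earlier work comes from cryptography. Applebaum, Barak and Wigderson used a small hidden dependency among parity constraints as a secret key \cite{ABW}. Bogdanov, Kothari and Rosen planted vertex-disjoint dependencies of logarithmic size in a hypergraph of polynomial density, and proved low-degree bounds for detecting them \cite{BKR}. We borrow from them the idea of planting many copies of one locally sparse dependency. Low-degree bounds are also known for a single small dense subhypergraph \cite{DMW,BJRZ}. An unsatisfiable piece small enough to be refuted by enumeration, however, is exposed by a test of polylogarithmic degree. An FKO witness poses a different problem, because it needs at least of order $N\sqrt\alpha$ dependencies. Each variable then lies in many of them, and adding them at independent random places visibly changes the degree distribution.

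In this paper we prove that FKO witnesses can nevertheless be hidden in formulas with only $N^{1+o(1)}$ clauses. Fix $0<\delta<\gamma<1/2$. For $\exp(c\sqrt{\ln N})\le\alpha\le\sqrt N$, with $c$ depending on $\gamma-\delta$, we plant a witness that certifies an XORSAT energy of at least $N\alpha^{1-\gamma}$ and is invisible to tests of degree $\alpha^\delta$. We also prove two converse statements, which cover the re-weighting of Ref.~\cite{Wu}. For $1\le\alpha\le\exp(0.8\sqrt{\ln N})$ every FKO witness is exposed by a test of degree $\log_2\alpha+O(1)$, and also by a polynomial-time algorithm. For $1\le\alpha=o(N^{2/5})$ it is exposed by a test of degree $3\sqrt\alpha$.

The scale $\sqrt{\ln N}$ has a simple origin. A useful subformula has $O(\sqrt\alpha)$ clauses, so it contains a cycle of length at most about $\log_2\alpha$. A random formula has roughly $\alpha^{\log_2\alpha}$ such cycles, and these can mask the planted ones only when their number reaches a power of $N$.

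Section~\ref{sec:def} recalls the witness and defines the tests. Section~\ref{sec:detect} proves the converse statements. The planted ensemble is constructed in Sec.~\ref{sec:construct} and shown to be quiet in Sec.~\ref{sec:quiet}. Section~\ref{sec:end} discusses consequences and open questions.

\section{The Feige-Kim-Ofek witness and low-degree tests}
\label{sec:def}

A formula is a list of $M=\alpha N$ clauses over spins $\sigma_1,\dots,\sigma_N\in\{-1,+1\}$. A clause $a$ has three ordered \emph{slots}, holding distinct variables $i,j,k$ with signs $J_a^i,J_a^j,J_a^k\in\{-1,+1\}$. As a SAT constraint it requires one of $J_a^i\sigma_i,J_a^j\sigma_j,J_a^k\sigma_k$ to be $+1$. As an XORSAT constraint it requires their product to be $+1$. The least number of violated XORSAT constraints is $E_0^{\rm xor}$. In the random ensemble $\Q$ the clauses are independent and uniform. ``With high probability'' means with probability tending to one as $N\to\infty$.

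Let $k_i^+$ and $k_i^-$ count the positive and negative occurrences of variable $i$. Let $\lambda$ be the largest eigenvalue of the matrix with zero diagonal and entries $\mathcal M_{ij}=-\frac12\sum_{a\ni i,j}J_a^iJ_a^j$. Every satisfiable formula obeys \cite{FKO,Wu}
\begin{equation}
E_0^{\rm xor}\le\Mu\equiv\frac12N\lambda+\frac12\sum_{i=1}^N|k_i^+-k_i^-| .
\label{eq:fko}
\end{equation}

To bound $E_0^{\rm xor}$ from below, give weights $w_f\ge0$ to XORSAT-unsatisfiable subformulas $f$, and let $d_a=\sum_{f\ni a}w_f$ be the load of clause $a$. Let $C$ be the least integer such that the $C$ largest loads add up to at least $\sum_fw_f$. The clauses violated by any configuration meet every $f$, so $E_0^{\rm xor}\ge C$. We call the weighted collection an \emph{FKO witness} if
\begin{equation}
C>\Mu .
\label{eq:witness}
\end{equation}
This is the weighted criterion proposed in Ref.~\cite{Wu}, and it includes the original criterion of Ref.~\cite{FKO}. For $t$ disjoint subformulas of unit weight, $C\ge t$.

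An \emph{even cover} is a set of clauses in which every variable occurs an even number of times. By linear algebra over $\mathbb F_2$, a subformula is XORSAT-unsatisfiable exactly when it contains an even cover whose signs have product $-1$. A \emph{cycle of length} $j\ge2$ is a cycle of the factor graph through $j$ clauses and $j$ variables.

A \emph{test of degree} $D$ is a real function $\Psi$ of the formula that is a sum of terms, each depending on at most $D$ entries of the clause list. There is no restriction on the number or complexity of the terms. This notion is known as coordinate degree \cite{Hopkins,Kunisky}, and it includes all polynomials of degree $D$ in the multiplicities of the possible clauses. The advantage of such tests against an ensemble $\Pl$ is
\begin{equation}
{\rm Adv}_D(\Pl)=\sup_\Psi\frac{|\E_\Pl\Psi-\E_\Q\Psi|}{\sqrt{{\rm Var}_\Q\Psi}} ,
\end{equation}
where $\Psi$ ranges over the non-constant tests of degree $D$.

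A sequence of tests \emph{excludes} FKO witnesses if $\Psi\ge0$ on all formulas, $\Psi\ge1$ on all formulas that have a witness, and $\E_\Q\Psi^2\to0$. If such tests of degree $D$ exist, then ${\rm Adv}_D(\Pl)\to\infty$ for every ensemble $\Pl$ in which the probability of having a witness stays bounded away from zero.

\section{Detection of witnesses in sparse formulas}
\label{sec:detect}

We first determine what no planting procedure can achieve.

\begin{theorem}
\label{th:detect}
Let $\alpha\ge1$.

(a) If $\alpha\le\exp(0.8\sqrt{\ln N})$, FKO witnesses are excluded by tests of degree at most $\log_2\alpha+8$. Moreover, there is a polynomial-time algorithm that accepts a formula from $\Q$ with high probability and never accepts a formula that has an FKO witness.

(b) If $\alpha=o(N^{2/5})$, FKO witnesses are excluded by tests of degree at most $3\sqrt\alpha$.
\end{theorem}

\subsection{Two bounds valid for every formula}

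Suppose that at most $M/6$ clauses lie on cycles of length two or three. We claim that
\begin{equation}
\Mu\ge0.39\,N\sqrt\alpha .
\label{eq:lowerM}
\end{equation}
Indeed, some variable $i$ belongs to $d\ge5\alpha/2$ of the remaining clauses. Pick one further variable from each of these $d$ clauses. As none of them lies on a cycle of length two, the picked variables $j$ are distinct and $\mathcal M_{ij}=\pm1/2$. As none lies on a cycle of length three, $\mathcal M$ vanishes between picked variables. Thus $\mathcal M$ has a principal submatrix that is a star with largest eigenvalue $\sqrt d/2$. Hence $\lambda\ge\sqrt d/2$, which gives Eq.~(\ref{eq:lowerM}).

Next, let $B$ be a set of clauses and let $L\ge1$. Suppose that every nonempty even cover with fewer than $L$ clauses meets $B$. Then, for every choice of weights,
\begin{equation}
C\le|B|+M/L+1 .
\label{eq:upperC}
\end{equation}
To see this, put $y_a=1$ on $B$ and $y_a=1/L$ elsewhere. Every XORSAT-unsatisfiable subformula has $\sum_{a\in f}y_a\ge1$, so $\sum_fw_f\le\sum_ay_ad_a$. Since $0\le y_a\le1$, the last sum is at most the sum of the $\lceil\sum_ay_a\rceil$ largest loads.

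\subsection{Counting short cycles}

Let $X_g$ be the number of cycles of length at most $g$. It is a test of degree $g$, and
\begin{equation}
\E_\Q X_g^2\le g^2\,[9\alpha(g+1)]^{2g} .
\label{eq:cycles}
\end{equation}
To prove this, classify ordered pairs of cycles by their lengths and by which nodes of the second cycle coincide with which nodes of the first. There are at most $g^2(g+1)^{2g}$ patterns. Suppose the union has $j\le2g$ clauses, $v$ variables and $e\le4g$ edges. Each of its components contains a cycle, so $e\ge j+v$. Any $e$ prescribed edges of the factor graph are present with probability at most $(3/N)^e$. The pattern therefore contributes at most $M^jN^v(3/N)^e\le(9\alpha)^{2g}$.

For part (a), take $h=\lceil\log_2(6\sqrt\alpha)\rceil$ and $g=2h$, so that $6\le g\le\log_2\alpha+8$. Let $B$ be the set of clauses on cycles of length at most $g$.

In a nonempty even cover, pair up the occurrences of each variable. This gives a cubic multigraph whose vertices are the clauses of the cover. If it has no cycle of length at most $2h$, a ball of radius $h$ in it has at least $2^h$ vertices. If it has such a cycle, we obtain a closed trail in the factor graph through at most $g$ clauses of the cover, and this trail contains a cycle. Hence Eq.~(\ref{eq:upperC}) applies with $L=2^h\ge6\sqrt\alpha$.

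If $|B|\le N\sqrt\alpha/6$ and $N\ge18$, Eqs.~(\ref{eq:lowerM}) and (\ref{eq:upperC}) give
\begin{equation}
C\le\tfrac13N\sqrt\alpha+1\le\Mu ,
\label{eq:none}
\end{equation}
so no witness exists. Since $|B|\le gX_g$, the test $\Psi=6gX_g/(N\sqrt\alpha)$ is at least one on every formula with a witness. In the range of part (a), Eq.~(\ref{eq:cycles}) gives $(\E_\Q X_g^2)^{1/2}\le N^{0.64/\ln2+o(1)}\le N^{0.93}$, and hence $\E_\Q\Psi^2\to0$. The algorithm computes $B$ by breadth-first search and accepts if $N\ge18$ and $|B|\le N\sqrt\alpha/6$. This proves part (a).

\subsection{Counting small even covers}

Part (b) is a second-moment version of the usual count of even covers. Let $Y$ be the number of nonempty even covers with fewer than $3\sqrt\alpha$ clauses, and put $\Psi=Y+18X_3/M$. If $\Psi<1$, then Eq.~(\ref{eq:lowerM}) holds, and Eq.~(\ref{eq:upperC}) applies with $B$ empty and $L=3\sqrt\alpha$. Thus Eq.~(\ref{eq:none}) again rules out a witness. By Eq.~(\ref{eq:cycles}), $\E_\Q(X_3/M)^2=O(\alpha^4/N^2)\to0$.

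The union of two covers counted by $Y$ has $j\le6\sqrt\alpha$ clauses, and each of its variables occurs at least twice. A given union arises from at most $3^j$ ordered pairs. When its $3j$ slots are revealed in order, at least half must repeat an earlier variable. This has probability at most $8^j(4j/N)^{3j/2}$. Using $\binom Mj\le(3M/j)^j$, we find
\begin{equation}
\E_\Q Y^2\le\sum_{1\le j\le6\sqrt\alpha}\Bigl(576\,\alpha\sqrt{j/N}\Bigr)^j ,
\end{equation}
which tends to zero for $\alpha=o(N^{2/5})$. This completes the proof of Theorem~\ref{th:detect}.

\section{Witness construction}
\label{sec:construct}

Our main result shows that the density scale and the degree exponent in Theorem~\ref{th:detect} are both attained.

\begin{theorem}
\label{th:plant}
Fix $0<\delta<\gamma<1/2$ and put $\beta=(\gamma-\delta)/3$. Let $N$ be sufficiently large and
\begin{equation}
\exp\bigl(3\beta^{-3/2}\sqrt{\ln N}\bigr)\le\alpha\le\sqrt N .
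\label{eq:range}
\end{equation}
There is an ensemble $\Pl$ of formulas with $M=\alpha N$ clauses that has the following properties.

(a) With high probability the formula contains at least $N\alpha^{1-\gamma}$ disjoint XORSAT-unsatisfiable subformulas, and these form an FKO witness.

(b) ${\rm Adv}_D(\Pl)\le\alpha^{-\beta}$ for all $D\le\alpha^\delta$.

Given one fixed graph with at most $\alpha^\gamma$ vertices, the formula and its witness can be sampled together in polynomial time.
\end{theorem}

Throughout the proof we put
\begin{equation}
k_*=\lfloor2\alpha^\delta\rfloor ,\qquad \rho=\tfrac14\beta^2\ln\alpha .
\end{equation}
Equation~(\ref{eq:range}) implies $\ln N\le(\ln\alpha)^2$ and $\ln M\le\frac32\ln N\le\frac16\beta^3(\ln\alpha)^2$. In particular,
\begin{equation}
M^{1/\rho}\le\alpha^\beta .
\label{eq:key}
\end{equation}

\subsection{A locally sparse template}

The \emph{cycle rank} of a graph is its number of edges, minus its number of vertices, plus its number of components. We call a graph \emph{locally sparse} if each subgraph with $e\le k_*$ edges has cycle rank at most $e/\rho$.

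\begin{lemma}
\label{le:template}
For large $\alpha$ there is a locally sparse simple cubic graph $H$ with $\ell\le10\alpha^{\gamma-\beta}$ vertices.
\end{lemma}

We use the theorem of Erd\H{o}s and Sachs \cite{ES}: for every $g\ge3$ there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices. Take such a graph with $g=\lfloor\beta\log_2\alpha\rfloor$. Form a random lift $H$ by replacing each vertex with $q=\lceil4\alpha^{\delta+\beta}\rceil$ copies, and each edge with an independent uniform perfect matching between the two sets of copies. Then $H$ is cubic, has girth at least $g$, and has $\ell\le10\alpha^{\gamma-\beta}\le\sqrt\alpha$ vertices.

It suffices to consider connected subgraphs with $e\le k_*$ edges and cycle rank $r\ge1$. If $r<1/\beta$, then $e\ge g\ge r\rho$.

For $r\ge1/\beta$ we use a union bound. The subgraph has $v\le e$ vertices. Name the three edges at each vertex of $H$ by their images in the base graph. The subgraph is then specified by a root ($\ell$ choices), the edges leading to children at the successive vertices of a spanning tree (at most $8^v$ choices), the starting ends of the $r$ other edges (at most $8^v$ choices), and the tree vertices at which those edges end (at most $v^r$ choices).

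Expose the tree edges first. Each further edge ends at its prescribed vertex with conditional probability at most $1/(q-e)\le2/q$. Such a subgraph therefore exists with probability at most
\begin{equation}
\ell\,64^e(2k_*/q)^r\le\alpha^{1/2}\,64^e\alpha^{-\beta r}\le64^e\alpha^{-\beta r/2} .
\end{equation}
Since $\beta<1/6$, the condition $e<r\rho$ implies $64^e\le\alpha^{\beta r/4}$. The total failure probability is at most $\sum_{r\ge1}r\rho\,\alpha^{-\beta r/4}=o(1)$, which proves the lemma.

We need a graph of this kind for every even order $m\ge M/6$. Write $m=b\ell+2b'$ with $0\le2b'<\ell$, and take $b$ copies of $H$. Here $b\ge\ell$ for large $N$. For each of $b'$ disjoint pairs of copies, subdivide one edge in each copy and join the two new vertices by an edge. Call the resulting cubic graph $G_m$. Subdivisions and bridges create no new cycles, so $G_m$ is locally sparse. It contains at least $m/\ell-\ell$ unmodified copies of $H$.

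\subsection{The planting procedure}

The procedure finds a very large even cover in a random formula and rewires it into many small ones. The rewiring leaves the degree of every variable unchanged. We associate with a clause the sum over $\mathbb F_2$ of the unit vectors of its three variables.

\begin{enumerate}
\item[0.] Fill the $3M$ slots with independent uniform variables. Repetitions inside a clause are allowed until step 4.

\item[1.] By Gaussian elimination, choose $Z$ uniformly from the vector space of all even covers. Let $n_i$ be the number of occurrences of variable $i$ in $Z$. The \emph{record} $\omega$ consists of the set of list positions $Z$, the contents of all clauses outside $Z$, and the numbers $n_i$. Call it \emph{good} if the clauses outside $Z$ span $\mathbb F_2^N$ and $n_i\ge\alpha/2$ for all $i$. If it is not good, go to step 4.

\item[2.] Now $m=|Z|$ is even and at least $M/6$. Choose a uniform bijection from $Z$ to the vertices of $G_m$. For each clause choose a uniform bijection from its slots to the edges at its vertex. The edges of $G_m$ then define a perfect matching $\pi$ of the $3m$ slots of $Z$.

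\item[3.] Empty these slots. Distribute the variables uniformly among the pairs of $\pi$, subject to variable $i$ receiving $n_i/2$ pairs. Write each variable in both slots of each of its pairs.

\item[4.] Replace every clause that has a repeated variable by a fresh uniform triple of distinct variables. Draw all $3M$ signs independently and uniformly.

\item[5.] Output the formula. List those unmodified copies of $H$ that lost no clause in step 4 and whose signs have product $-1$.
\end{enumerate}

The law of the output formula is $\Pl$. Each listed copy is an even cover, because its slots are paired among themselves. The listed subformulas are therefore disjoint and XORSAT-unsatisfiable.

\subsection{The value of the witness}

We first show that the record is good with high probability. A vector of Hamming weight $j\ge1$ is orthogonal to a clause of step 0 with probability $[1+(1-2j/N)^3]/2\le\exp(-j/2N)$. Hence $M/5$ or more independent clauses fail to span $\mathbb F_2^N$ with probability at most $[1+\exp(-\alpha/10)]^N-1=o(1)$.

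Condition on the second half of the list, and assume that it spans. Every subset of the first half then extends to an even cover in the same number of ways. So the clauses of the first half belong to $Z$ independently with probability $1/2$, independently of their contents. With high probability at least $0.24M$ of them lie outside $Z$, and these span. Also with high probability, at least $0.24M$ of them lie inside $Z$. A Chernoff bound, with $\alpha\gg\ln N$, shows that these contain every variable at least $\alpha/2$ times.

Before step 4 all degrees are at most $4\alpha$ with high probability. The three slots of a clause of $Z$ belong to different pairs of $\pi$, and two given pairs receive the same variable with probability at most $\max_in_i/(3m)$. Given the degree bound, the expected number of clauses of $Z$ replaced in step 4 is thus at most $4\alpha$. The expected number replaced outside $Z$ is at most $3\alpha$. With high probability, therefore, at most $\alpha\ln N$ clauses are replaced, and all final degrees are at most $\Delta=2\alpha\ln N$.

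It follows that $(1-o(1))m/\ell$ copies of $H$ survive. Their sign products are independent and uniform. The number of listed subformulas thus satisfies, with high probability,
\begin{equation}
t\ge\frac{M}{13\,\ell}\ge N\alpha^{1-\gamma} .
\end{equation}

To bound $\Mu$ we use the following inequality \cite{Tropp}. For fixed symmetric $N\times N$ matrices $S_a$ and independent uniform signs $\epsilon_a$,
\begin{equation}
\Pr\Bigl[\,\Bigl\|\sum_a\epsilon_aS_a\Bigr\|\ge z\Bigr]\le2N\exp\Bigl(-\frac{z^2}{2\|\sum_aS_a^2\|}\Bigr) .
\end{equation}
The matrix $-2\mathcal M$ is the sum of three such series, one for each pair of slot positions. In each of them $S_a$ is the adjacency matrix of a single edge, so $\|\sum_aS_a^2\|\le\Delta$. Taking $z=2\sqrt{\Delta\ln N}$ gives $\lambda\le3z/2$ with high probability. By Hoeffding's inequality, with high probability $|k_i^+-k_i^-|\le z$ for all $i$. Hence
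\begin{equation}
\Mu\le4N\sqrt\alpha\,\ln N=o(N\alpha^{1-\gamma}) ,
\end{equation}
which proves Theorem~\ref{th:plant}(a).

\section{Quietness of the planted ensemble}
\label{sec:quiet}

The matching $\pi$ of step 2 is far from uniform. However, the formula reveals only which slots hold the same variable, and not how those slots were paired. We show that this loss of information damps a degree-$k$ statistic of $\pi$ by roughly $(k/\alpha)^{k/2}$. We then show that local sparsity prevents the statistic from being large enough to compensate.

\subsection{Reduction to perfect matchings}

If steps 2 and 3 are omitted, the output has law exactly $\Q$. Let $\Psi$ be a test of degree $D\le\alpha^\delta$, and let $\psi$ be its average over the randomness of step 4. That step acts independently on each clause. Hence $\psi$ is a sum of functions of at most $3D$ slots, and ${\rm Var}_\Q\psi\le{\rm Var}_\Q\Psi$.

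The record has the same law in both ensembles, and they agree when it is not good. It is therefore enough to prove, for every good record, that
\begin{equation}
\bigl|\E_\Pl[\psi\mid\omega]-\E_\Q[\psi\mid\omega]\bigr|\le\alpha^{-\beta}\sqrt{{\rm Var}_\Q(\psi\mid\omega)} .
\label{eq:goal}
\end{equation}
Averaging over $\omega$, with Jensen's inequality and the law of total variance, then gives Theorem~\ref{th:plant}(b).

Fix a good record, and let $x$ denote the filling of the $n=3m$ slots of $Z$. The clauses outside $Z$ span $\mathbb F_2^N$, so there are exactly $2^{M-N}$ even covers whatever $x$ is. Consequently, under $\Q$ and given $\omega$, the filling $x$ is \emph{uniform} among those with multiplicities $n_i$.

By symmetry, such a uniform filling is also obtained by applying step 3 to a uniform perfect matching $\pi$. In this joint law, given $x$, the matching pairs the slots of each variable uniformly and independently. From now on $\E$, ${\rm Var}$, and inner products and norms of functions of $\pi$ refer to this law. The planted ensemble differs from it only in that $\pi$ has the law $\mu$ of step 2.

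For a partial matching $A$, let $V(A)$ be its set of slots and let $\chi_A(\pi)$ be the indicator of $A\subseteq\pi$. Define
\begin{equation}
U_k={\rm span}\{\chi_A:|A|\le k\} ,\qquad W_k=U_k\cap U_{k-1}^\perp .
\end{equation}
These spaces belong to the classical harmonic analysis of perfect matchings (see, e.g., Ref.~\cite{DH}). We prove directly the estimates that we need. Below, $1\le k\le k_*$. Since $m\ge M/6\ge\alpha^3/6$, for large $N$ we have
\begin{equation}
8k\le\alpha ,\qquad 8k^2\le m ,\qquad k^3\le2\sqrt m .
\label{eq:small}
\end{equation}

One observation will be used twice. Suppose that a function of $\pi$ is invariant under all permutations of slots that fix a set $V$ pointwise, where $|V|\le n/2$. Then it depends only on the set $\pi[V]$ of pairs of $\pi$ lying inside $V$. By inclusion and exclusion it can be written as
\begin{equation}
\varphi(\pi[V])=\sum_{B}\hat\varphi(B)\chi_B(\pi) ,\qquad
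\hat\varphi(B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\varphi(B') ,
\label{eq:expand}
\end{equation}
where $B$ runs over the partial matchings of $V$. In particular it lies in $U_{\lfloor|V|/2\rfloor}$.

Applying this observation to each term of $\psi$ gives
\begin{equation}
\E[\psi\mid\pi]=\E\psi+\sum_{k=1}^{k_*}u_k(\pi) ,\qquad u_k\in W_k .
\label{eq:levels}
\end{equation}
The left side of Eq.~(\ref{eq:goal}) equals $|\sum_k\E_\mu u_k|$.

\subsection{Forgetting the matching}

\begin{lemma}
\label{le:damp}
The components in Eq.~(\ref{eq:levels}) satisfy $\|u_k\|\le(8k/\alpha)^{k/2}\sqrt{{\rm Var}\,\psi}$.
\end{lemma}

To prove this, define the operator $Tu=\E[\,\E[u\mid x]\mid\pi]$ on functions of the matching. It is self-adjoint, and $\langle u,Tu\rangle=\E[(\E[u\mid x])^2]$.

Let $|A|=k$. Every variable occupies at least $\alpha/2$ slots, so for every $x$,
\begin{equation}
0\le\E[\chi_A\mid x]\le(\alpha/2-2k)^{-k}\le(4/\alpha)^k .
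\end{equation}
The function $T\chi_A$ obeys the same bounds and is invariant under permutations fixing $V(A)$ pointwise. It therefore has an expansion (\ref{eq:expand}) with $V=V(A)$ and with coefficients of absolute value at most $(8/\alpha)^k$. Only $(2k-1)!!\le k^k$ of its terms have $|B|=k$.

Thus $T$ preserves each $U_k$ and, being self-adjoint, each $W_k$. Define the norm of a class in $U_k/U_{k-1}$ as the least sum of absolute values of coefficients in a representation by the $\chi_A$ with $|A|=k$. In this norm $T$ has operator norm at most $(8k/\alpha)^k$. Its eigenvalues on $W_k\cong U_k/U_{k-1}$ obey the same bound. Finally, the Cauchy--Schwarz inequality gives
\begin{equation}
\|u_k\|^2=\E\bigl[(\psi-\E\psi)\,\E[u_k\mid x]\bigr]
\le\sqrt{{\rm Var}\,\psi}\;\langle u_k,Tu_k\rangle^{1/2}
\le\sqrt{{\rm Var}\,\psi}\;(8k/\alpha)^{k/2}\|u_k\| ,
\end{equation}
and the lemma follows.

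\subsection{Balanced coefficients}

Let $I$ be the set of ordered tuples $s=(s_1,\dots,s_{2k})$ of distinct slots. Write $A(s)=\{\{s_1,s_2\},\dots,\{s_{2k-1},s_{2k}\}\}$ and $V(s)=V(A(s))$. A function $\xi$ on $I$ is \emph{balanced} if its sum over any one coordinate vanishes when the others are fixed. Equivalently, it is orthogonal to every function on $I$ that ignores some coordinate.

\begin{lemma}
\label{le:balanced}
Every $u\in W_k$ can be written as $u=\sum_{s\in I}\xi(s)\chi_{A(s)}$, with $\xi$ balanced and
\begin{equation}
\sum_s\xi(s)^2\le\frac{n^k}{2^kk!}\,\|u\|^2 .
\label{eq:coeff}
\end{equation}
\end{lemma}

We begin with a summation rule. Fix a set $V$ of at most $2k$ slots. The \emph{trace} of a tuple $s$ is $\tau(s)=\{(j,s_j):s_j\in V\}$. Because $n\ge4k$, every subset of a trace is again a trace. A function $\varphi$ of the trace can therefore be expanded as $\varphi(\tau(s))=\sum_{\tau\subseteq\tau(s)}\hat\varphi(\tau)$, with $\hat\varphi$ the alternating sum over subsets as in Eq.~(\ref{eq:expand}). If $|\tau|<2k$, the indicator of $\tau\subseteq\tau(s)$ ignores a coordinate of $s$. Hence, for balanced $\xi$,
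\begin{equation}
\sum_s\xi(s)\varphi(\tau(s))=\sum_{s:\,V(s)\subseteq V}\xi(s)\hat\varphi(\tau(s)) .
\label{eq:rule}
\end{equation}

Put $\Phi\xi=\sum_s\xi(s)\chi_{A(s)}$ for an arbitrary function $\xi$ on $I$. For a partial matching $B$ and a slot $y\notin V(B)$, summing over the possible partners $y'$ of $y$ gives $\chi_B=\sum_{y'}\chi_{B\cup\{\{y,y'\}\}}$. This identity shows that $\Phi$ maps onto $U_k$. It also shows that $\Phi\xi\in U_{k-1}$ whenever $\xi$ ignores a coordinate.

If instead $\xi$ is balanced, then $\Phi\xi\perp U_{k-1}$. Indeed, for $|B|<k$ the quantity $\E[\chi_B\chi_{A(s)}]$ depends only on the trace of $s$ on $V(B)$, and the right side of Eq.~(\ref{eq:rule}) is an empty sum. Decomposing a preimage of $u\in W_k$ orthogonally, we conclude that $u=\Phi\xi$ for a balanced $\xi$. After averaging over the $2^kk!$ permutations of coordinates that preserve $A(s)$, we may assume that $\xi(s)$ depends only on $A(s)$.

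It remains to compute the norm. The probability that a uniform matching contains $j$ prescribed disjoint pairs is
\begin{equation}
p_j=\frac1{(n-1)(n-3)\cdots(n-2j+1)}\ge n^{-j} .
\end{equation}
Fix $s'\in I$, and apply Eq.~(\ref{eq:rule}) with $V=V(s')$ and $\varphi(\tau(s))=\E[\chi_{A(s')}\chi_{A(s)}]$. Let $V(s)=V$. A subset of $\tau(s)$ is the trace of a tuple that keeps some entries of $s$ and replaces the others by slots outside $V$. The value of $\varphi$ on it is zero unless the kept entries form a set of whole pairs $B\subseteq A(s)\cap A(s')$. In that case the value is $p_{2k-|B|}$, and an even number of entries was replaced. Thus $\hat\varphi(\tau(s))=\sum_{B\subseteq A(s)\cap A(s')}p_{2k-|B|}$.

Multiplying by $\xi(s')$ and summing over $s'$, we obtain
\begin{equation}
\|u\|^2=\sum_{|V|=2k}\ \sum_{B:\,V(B)\subseteq V}p_{2k-|B|}
\Biggl(\ \sum_{s:\,V(s)=V,\ A(s)\supseteq B}\xi(s)\Biggr)^2 .
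\end{equation}
All terms are nonnegative, and those with $|B|=k$ add up to $p_k2^kk!\sum_s\xi(s)^2$. This proves Eq.~(\ref{eq:coeff}).

\subsection{The planted matching}

\begin{lemma}
\label{le:mu}
Every $u\in W_k$ satisfies $|\E_\mu u|\le\bigl(250\sqrt k\,m^{1/\rho}\bigr)^k\|u\|$.
\end{lemma}

A tuple $s\in I$ defines a partition $R(s)$ of $\{1,\dots,2k\}$, in which two indices share a block when their slots belong to the same clause. All blocks have size at most three, and we consider only partitions with this property. By the symmetry of step 2, $\E_\mu\chi_{A(s)}$ depends only on $R(s)$. Denote it by $\nu(R(s))$.

Form a multigraph whose vertices are the blocks of $R$ and whose $j$th edge joins the blocks of $2j-1$ and $2j$. Let it have $v$ vertices, $\kappa$ components and cycle rank $r=k-v+\kappa$. If $\nu(R)>0$, it is isomorphic to a subgraph of $G_m$, so $r\le k/\rho$.

This graph has at most $m^\kappa3^k$ embeddings in $G_m$, as one sees by following a spanning forest. The bijection of step 2 realizes a given embedding with probability $1/[m(m-1)\cdots(m-v+1)]$, which is at most $2m^{-v}$ by Eq.~(\ref{eq:small}). Therefore, for every $R$,
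\begin{equation}
0\le\nu(R)\le2\cdot3^k\,m^{-k+k/\rho} .
\end{equation}

Write $R\preceq R'$ if $R$ refines $R'$. M\"obius inversion on partitions gives
\begin{equation}
\nu(R(s))=\sum_R\hat\nu(R)\,\mathbf 1[R\preceq R(s)] ,\qquad
|\hat\nu(R)|\le2\cdot12^k\,m^{-k+k/\rho} .
\label{eq:mobius}
\end{equation}
For the bound, note that the M\"obius function factorizes over the blocks of $R$. Its absolute values add up to $1$, $2$ and $6$ for blocks of size one, two and three, so their total is at most $2^{2k}$.

Take $\xi$ from Lemma~\ref{le:balanced}, and write $\|\xi\|_2^2=\sum_s\xi(s)^2$. If $R$ has a block of size one, the indicator $\mathbf 1[R\preceq R(s)]$ ignores that coordinate and is orthogonal to $\xi$. Thus every graph with a leaf drops out of the expansion exactly. For any other $R$, the indicator is supported on at most $9^km^{|R|}$ tuples, where $|R|$ is the number of blocks. Its inner product with $\xi$ is therefore at most $3^km^{|R|/2}\|\xi\|_2$ in absolute value.

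A partition with no block of size one has $2h$ triples and $k-3h$ pairs for some $h\ge0$, and then $|R|=k-h$. The number of these partitions is
\begin{equation}
\frac{(2k)!}{(k-3h)!\,2^{k-3h}\,(2h)!\,6^{2h}}\le(2k-1)!!\,(k^3/4)^h .
\end{equation}
By Eq.~(\ref{eq:small}), the sum of $m^{|R|/2}$ over all of them is at most $2(2k-1)!!\,m^{k/2}$. Together with Eq.~(\ref{eq:mobius}) this gives
\begin{equation}
|\E_\mu u|=\Bigl|\sum_s\xi(s)\nu(R(s))\Bigr|\le4\cdot36^k\,(2k-1)!!\;m^{-k/2+k/\rho}\,\|\xi\|_2 .
\end{equation}
Now insert Eq.~(\ref{eq:coeff}) with $n=3m$. The lemma follows because $(2k-1)!!/\sqrt{2^kk!}\le\sqrt{(2k-1)!!}\le k^{k/2}$ and $4\cdot36\sqrt3<250$.

\subsection{Summing over the degrees}

Lemmas~\ref{le:damp} and \ref{le:mu}, together with Eq.~(\ref{eq:key}), yield
\begin{equation}
\Bigl|\sum_{k=1}^{k_*}\E_\mu u_k\Bigr|
\le\sqrt{{\rm Var}\,\psi}\,\sum_{k=1}^{k_*}\bigl(250\sqrt8\;k\,\alpha^{\beta-1/2}\bigr)^k
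\le\sqrt{{\rm Var}\,\psi}\,\sum_{k\ge1}\bigl(1500\,\alpha^{-2\beta}\bigr)^k .
\end{equation}
Here we used $k\le2\alpha^\delta$ and $\delta+3\beta=\gamma<1/2$. For large $N$ the last sum is at most $\alpha^{-\beta}$. This proves Eq.~(\ref{eq:goal}) and completes the proof of Theorem~\ref{th:plant}.

\section{Conclusion and Discussions}
\label{sec:end}

We have located, up to a constant factor in $\ln\alpha$, the lowest density at which a formula can carry an FKO witness and still look random to low-degree tests. It is $\alpha=\exp[\Theta(\sqrt{\ln N})]$, which is below every power of $N$ and above every power of $\ln N$. In the range (\ref{eq:range}) the hidden witness certifies $E_0^{\rm xor}\ge N\alpha^{1-\gamma}$, where $\gamma$ can be fixed arbitrarily small. This is close to the linear growth in $\alpha$ sought in Ref.~\cite{Wu}.

At constant density, no re-weighting of subformulas yields a witness of the form (\ref{eq:witness}) in any formula with as few short cycles as a random one. This does not contradict the mean-field threshold $\alpha\approx19$, which concerns the true ground-state energy rather than the bound $C$.

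The two theorems also give a statement about the uniform ensemble itself. Suppose that $\ln\alpha/\sqrt{\ln N}\to\infty$ and $\alpha=o(N^{2/5})$. Then a random formula has no FKO witness with high probability, and the least degree of a test that excludes one is $\alpha^{1/2+o(1)}$. Below $\exp(0.8\sqrt{\ln N})$, degree $\log_2\alpha+8$ suffices.

The lower bound on the degree applies equally to excluding short refutations in any proof system that can use FKO witnesses. Tests of degree $\alpha^\delta$, such as counts of forbidden subformulas of that size, cannot exclude these refutations in the range (\ref{eq:range}).

Two limitations should be kept in mind. First, the constants are not optimized, and Theorem~\ref{th:plant} says nothing about the sizes accessible to simulation. Second, a low-degree bound does not imply hardness for all efficient algorithms, and general conjectures of this kind have counterexamples \cite{BHJK}. It remains open whether $\Pl$ is indistinguishable from $\Q$ in polynomial time under a standard assumption. It is also open whether some other kind of polynomial-size witness can be hidden at constant clause density.

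\end{document}
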